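# Optimal Rates of Distributed Continuous-time Newton Algorithms Without Hessian Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a distributed continuous-time algorithm can converge when its agents use their local Hessians but exchange only vectors. We study flows that have bounded gains and, like the Newton–Raphson flow, are invariant under linear changes of variables. A rate independent of the condition number $\kappa$ is attainable if and only if some agent is adjacent to all others. On a graph of radius $r\ge2$, the optimal rate has order $\kappa^{-1}$ for constant gains that do not depend on $\kappa$, order $\kappa^{-1/2}$ for tuned constant gains and a fixed number of states, and order $\kappa^{-(r-1)/(2r)}$ for time-varying gains. The limits already hold for quadratic costs. The matching algorithms converge globally for all strongly convex costs with bounded Hessians.

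## 1 Introduction

Let $N\ge2$ agents communicate over a connected undirected graph $\mathcal G$. Agent $i$ holds a strongly convex cost $f^i:\mathbb R^d\to\mathbb R$ with gradient $g^i$ and Hessian $H^i$, and every agent seeks

$$x^\star=\arg\min_x\ \sum_{i=1}^N f^i(x).\tag{1}$$

The Newton–Raphson (NR) flow $\dot x=-(\sum_iH^i)^{-1}\sum_ig^i$ shrinks the total gradient as $e^{-t}$, whatever the condition number $\kappa$. Distributed versions that average the Hessians [2] must transmit $d\times d$ matrices, so many algorithms use Hessians only locally [3–5]. Moradian and Kia [1] showed that replacing the inverse of the sum by the mean of the inverses does not slow the centralized flow. From this they derived a distributed algorithm that exchanges only vectors, for which they proved convergence but no rate. They also stressed that continuous-time rates can be compared only under a common bound on effort. Their work raises a basic question: with bounded gains, can vector exchange deliver the NR rate, and if not, what can it deliver?

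Known lower bounds do not answer this. The $\sqrt\kappa$ bounds of [6,7] count discrete rounds. The continuous-time $\sqrt\kappa$ bound of [8] concerns centralized gradient methods whose eigenvalues stay bounded. A Newton-type flow with unit gains can have unbounded eigenvalues, because $(H^i)^{-1}H^j$ can be large, and this does allow it to break the $\sqrt\kappa$ barrier.

In this paper, we answer the question on every graph. The radius of the graph decides whether the NR rate is attainable. When it is not, invariant flows with constant gains have the same worst-case dependence on $\kappa$ as first-order methods, including the need for tuning known from [9]. Periodic gains do strictly better, by a power of $\kappa$ that we determine exactly.

## 2 Preliminaries

Norms are Euclidean unless stated otherwise. The *radius* of $\mathcal G$ is $r=\min_c\max_j\operatorname{dist}(c,j)$, and a minimizing agent $c$ is a *center*. Thus $r=1$ exactly when some agent is adjacent to all others. Every agent has another agent at distance at least $r$.

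**Assumption 2.1.** Each $f^i$ is $C^2$ and $\underline m I\le H^i(x)\le\bar mI$ for all $x$, where $\underline m>0$. We set $\kappa=\bar m/\underline m$.

The convex conjugate $f^{i*}$ has gradient $(g^i)^{-1}$, and its Hessian lies between $I/\bar m$ and $I/\underline m$. The Bregman distance $D_i(x,y)=f^i(x)-f^i(y)-g^i(y)^\top(x-y)$ lies between $\frac{\underline m}2\|x-y\|^2$ and $\frac{\bar m}2\|x-y\|^2$.

## 3 Problem Definition

Under a change of variables $x\mapsto Tx$, positions are multiplied by $T$ and gradients by $T^{-\top}$. We call vectors of these two kinds *primal* and *dual*. An agent converts one kind into the other with its Hessian.

**Definition 3.1** (Vector flow). Each agent $j$ keeps at most $n$ states in $\mathbb R^d$, each primal ($\xi$) or dual ($\eta$). One primal state is its estimate $x^j$.

- Its *primal signals* are $\xi$, $(H^j)^{-1}\eta$ and $(H^j)^{-1}g^j$.
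- Its *dual signals* are $\eta$, $H^j\xi$ and $g^j$.

Each occurrence of $g^j$ or $H^j$ is evaluated at $0$ or at a primal state of agent $j$. Each state of agent $i$ obeys an equation of the form

$$\dot\xi=\sum_k a_k(t)u_k+\sum_k b_k(t)(H^i)^{-1}v_k\quad\text{or}\quad\dot\eta=\sum_k a_k(t)H^iu_k+\sum_k b_k(t)v_k,\tag{2}$$

where the $u_k$ are primal signals and the $v_k$ are dual signals of agent $i$ and its neighbors. The gains are real and measurable, with $\sum_k|a_k|+\sum_k|b_k|\le1$ in each equation. Initially, each primal state is a fixed multiple of $H^i(0)^{-1}g^i(0)$, and each dual state is a fixed multiple of $g^i(0)$.

The flow has *rate* $\rho>0$ if, for all $d$ and all costs satisfying Assumption 2.1,

$$\|x^i(t)-x^\star\|\le Ce^{-\rho t}\max_j\|g^j(0)\|\qquad\text{for all }i\text{ and }t\ge0.\tag{3}$$

The constant $C$ may depend on the flow, $\underline m$ and $\bar m$, but not on $d$ or the costs. The value $1$ in the gain bound only fixes the unit of time. A common positive factor in the costs has no effect on our arguments, and we omit it in the examples.

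**Remark 3.1** (Invariance forces this form). Take any algorithm whose states and one-hop messages are finite lists of primal and dual vectors, with each message computed from the sender's own states and cost. On quadratic costs, suppose its initialization, message and update maps are $C^1$ in these vectors and in $g^i(0)$, with $H^i$ as a parameter. Suppose also that they commute with every linear change of variables.

Taking $T=-I$ shows that these maps vanish at the origin. Taking $T=(H^i)^{1/2}$ reduces them to the case $H^i=I$. There, each $d\times d$ block of the derivative at the origin commutes with all orthogonal matrices and is therefore scalar. So the linearization has the form (2), and it inherits (3) by differentiation with respect to the $g^j(0)$. Our limits thus apply to the algorithm once these gains are normalized. $\Box$

The next lemma rewrites a flow in the agents' own metrics.

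**Lemma 3.1** (Normal form). *Let the costs be quadratic, with $H^i=R_i^\top R_i$ and $R_i$ square. Put $S_{ij}=R_iR_j^{-1}$. Regard $g^i(0)$ as an extra constant dual state, and replace the states of agent $i$ by $\zeta=R_i\xi$ or $\zeta=R_i^{-\top}\eta$. Then the flow becomes a linear system $\dot\zeta=M(t)\zeta$. Each equation of agent $i$ is a combination, of total weight at most $2$, of terms $S_{ij}\zeta'$ from primal signals and terms $S_{ji}^\top\zeta'$ from dual signals, where $\zeta'$ is a state of the sender $j$.*

*Proof.* Split $g^j(\xi)=H^j\xi+g^j(0)$, which at most doubles the weight. Every primal signal then has the form $R_j^{-1}\zeta'$, and every dual signal has the form $R_j^\top\zeta'$. Both equations in (2) become $\dot\zeta=\sum a_kR_iu_k+\sum b_kR_i^{-\top}v_k$. $\Box$

Our main result is the following.

**Theorem 3.1** (Optimal rates). *Fix $\mathcal G$. As $\kappa\to\infty$, the best rate of a vector flow has the following order.*

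| Gains | $r=1$ | $r\ge2$ |
|---|---|---|
| Constant, one flow for all $\kappa$ | $1$ | $\kappa^{-1}$ |
| Constant, tuned to $\kappa$, with $n\ge3$ fixed | $1$ | $\kappa^{-1/2}$ |
| Time-varying, tuned to $\kappa$, any $n$ | $1$ | $\kappa^{-(r-1)/(2r)}$ |

*The implied constants depend on $\mathcal G$. The constant in the limit also depends on the flow in the first row, and on $n$ in the second.*

Section 4 proves the limits, and Section 5 gives flows that attain them.

## 4 Limits on the Convergence Rate

We begin with time-varying gains. As in [6,7], we split a chain of springs among the agents. The new feature is that the spring constants are graded by graph distance, so that neighbors have similar Hessians. We then use a propagation bound in the spirit of [10].

**Theorem 4.1** (Limit for time-varying gains). *If $\kappa>80N^3$, every rate of a vector flow satisfies*

$$\rho\le110N^2\kappa^{-(r-1)/(2r)}.$$

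*This remains true if the gains are chosen with knowledge of all the costs, and if sender and receiver also multiply each signal by functions of their own Hessians of norm at most $1$.*

The last clause admits non-invariant terms such as $g^i/\bar m$, $(H^i+\epsilon I)^{-1}g^j$ and $\underline m(H^i)^{-1}x^j$.

*Proof.* Define $\lambda$ by $5N\lambda^r=\kappa$, so that $\lambda^r>16N^2$. For $j\ne k$, set $w_{jk}=\lambda^{r-\operatorname{dist}(j,k)}$ if $\operatorname{dist}(j,k)<r$, and $w_{jk}=0$ otherwise. Choose $w_{kk}$ so that $\sum_jw_{jk}=N\lambda^r$. Then $\lambda^r\le w_{kk}\le N\lambda^r$.

For an integer $m\ge1$, let $d=4Nm$ and index the coordinates by $\mathbb Z_d$. Let $k(l)$ be the agent congruent to $l$ modulo $N$, and take

$$f^j(x)=\tfrac12\|x\|^2+\tfrac12\sum_{l}w_{j,k(l)}(x_l-x_{l+1})^2-x_0 .$$

Since $\sum_l(x_l-x_{l+1})^2\le4\|x\|^2$, we have $I\le H^j\le\kappa I$. These costs have three further properties.

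1. For neighbors $i,j$, we have $w_{ik}\le N\lambda(w_{jk}+1)$, and hence $H^i\le5N\lambda H^j$. With $R_i=(H^i)^{1/2}$, this gives $\|S_{ij}\|\le\sqrt{5N\lambda}$.
2. Each $j$ has some $k$ with $w_{jk}=0$. So $H^j$ is block diagonal, with blocks of at most $N$ cyclically consecutive coordinates. Any function of $H^j$ therefore extends the support of a vector by less than $N$ in each direction.
3. Let $\gamma>0$ solve $2\lambda^r(\cosh\gamma-1)=1$, so that $\gamma\le\lambda^{-r/2}<1/(4N)$. The minimizer makes $x_l+\lambda^r(2x_l-x_{l-1}-x_{l+1})$ equal to $1$ at $l=0$ and to $0$ elsewhere. Hence $x_l^\star=\tanh(\gamma/2)\sum_{k\in\mathbb Z}e^{-\gamma|l+kd|}$.

Measure $\zeta$ by the largest norm of its vector components. By Lemma 3.1 and property 1, $\|M(t)\|\le\beta:=2\sqrt{5N\lambda}$. Also $\|\zeta(0)\|\le C_0$, with $C_0$ independent of $m$. In the Peano–Baker series for $\zeta(t)$, the term of order $k$ thus has norm at most $C_0(\beta t)^k/k!$.

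By property 2, $\zeta(0)$ is supported at distance less than $N$ from coordinate $0$. Each factor $M$ extends the support by less than $2N$, and recovering $x^i$ through the contraction $R_i^{-1}$ extends it by less than $N$. So terms of order $k<m$ contribute nothing to coordinate $2Nm$ of $x^i$, and

$$|x^i_{2Nm}(t)|\le C_0\sum_{k\ge m}\frac{(\beta t)^k}{k!}\le C_0e^{e\beta t-m}.$$

At $t=m/(2e\beta)$, property 3 and (3) give

$$\tanh(\gamma/2)\,e^{-2N\gamma m}\le C_0e^{-m/2}+Ce^{-\rho m/(2e\beta)}.$$

Since $2N\gamma<1/2$, letting $m\to\infty$ yields

$$\rho\le4eN\gamma\beta\le8eN\sqrt{5N}\,\lambda^{(1-r)/2}\le40eN^2\kappa^{-(r-1)/(2r)}.$$

Only the norm of $M(t)$ and its effect on supports were used, which proves the last statement of the theorem. $\Box$

Constant gains are more limited, because one linear system must be stable at every intermediate condition number. The next lemma captures this restriction.

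**Lemma 4.1** (Limits of stable polynomials). *Fix $\ell$, and for $\nu=1,2,\dots$ let*

$$p_\nu(s,h,\theta)=s^\ell\sum_{b=0}^{\ell}\ \sum_{2|a|\le b}c^\nu_{ab}(\theta)\,h^as^{-b},\qquad c^\nu_{00}=1,\tag{4}$$

*where the $c^\nu_{ab}$ are real polynomials with uniformly bounded degrees and coefficients. Suppose that each $c^\nu_{a,2a}$ is constant in $\theta$. Suppose also that $p_\nu\ne0$ for $\operatorname{Re}s>0$, $h\in[1,h_\nu]$ and $\theta\in[-1,1]$, where $h_\nu\to\infty$.*

*Then, along a subsequence, positive multiples of $p_\nu(s,h_\nu,\theta)$ converge coefficientwise to a polynomial $q(s,\theta)$ whose leading coefficient in $s$ is a nonzero constant.*

*Proof.* Put $P_\nu=s^{-\ell}p_\nu$. Divide $P_\nu(s,h_\nu u,\theta)$ by the largest modulus of its coefficients. Along a subsequence, the result converges to

$$Q=\sum q_{ab}(\theta)u^as^{-b}\not\equiv0.$$

Among the pairs with $q_{ab}\not\equiv0$, take the smallest $b$, and for that $b$ the smallest $a$. We claim that $b\le2a$.

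The claim implies the lemma. By (4), it forces $b=2a$, so $q_{ab}$ is constant and no other term of $Q$ has this $b$. Thus $q=s^\ell Q(s,1,\theta)$ is as required.

To prove the claim, fix $\theta\in[-1,1]$ with $q_{ab}(\theta)\ne0$, and let $0<\epsilon<1$. Choose first a small $u_0\in(0,1)$, then a large $s_0$, and then a large $\nu$. With $h_*=u_0h_\nu>1$, we can arrange that for all $|s|=s_0$,

$$|P_\nu-1|\le\epsilon\quad(\epsilon\le|h|\le1),\qquad\Big|\frac{P_\nu}{Ah^as^{-b}}-1\Big|\le\epsilon\quad(h_*\le|h|\le h_*/\epsilon),\tag{5}$$

where $A\ne0$ is real. The first estimate follows from the coefficient bounds. The second follows from the choice of $(a,b)$ and the convergence to $Q$.

Fix $\varphi_0\in(0,\pi/2)$ and set $s=s_0e^{\mathrm i\varphi_0}$. By (5), the Laurent polynomial $h\mapsto P_\nu$ has no zeros in the two annuli. Its winding numbers on $|h|=1$ and $|h|=h_*$ are $0$ and $a$. Hence

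$$P_\nu=\text{const}\cdot\prod_{|\alpha|<\epsilon}\Big(1-\frac\alpha h\Big)\prod_{1<|\alpha|<h_*}(h-\alpha)\prod_{|\alpha|>h_*/\epsilon}\Big(1-\frac h\alpha\Big),$$

where $\alpha$ runs over at most $\ell$ zeros and the middle product has exactly $a$ factors. Along the real segment $[1,h_*]$, which contains no zero, the argument of $P_\nu$ therefore changes by at most $\pi a+2\ell\arcsin\epsilon$ in modulus.

On the other hand, $P_\nu(s_0e^{\mathrm i\varphi},h,\theta)$ has no zero on the rectangle $(\varphi,h)\in[0,\varphi_0]\times[1,h_*]$. So its argument has zero total change around the boundary. On the side $\varphi=0$ it is real. By (5), the changes along the sides $h=1$ and $h=h_*$ are $0$ and $-b\varphi_0$, each up to $\arcsin\epsilon$. Consequently

$$b\varphi_0\le\pi a+(2\ell+2)\arcsin\epsilon .$$

Letting $\varphi_0\to\pi/2$ and $\epsilon\to0$ proves the claim. $\Box$

**Theorem 4.2** (Limits for constant gains). *Let $r\ge2$ and let the gains be constant.*

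*(a) For fixed $n$, every rate is $O(\kappa^{-1/2})$, uniformly over all flows.*

*(b) For a fixed flow, every rate is $O(\kappa^{-1})$.*

*Both statements hold even if every agent may read the dual signals of all agents.*

In particular, exact network-wide averaging of the gradients, which the signum loop in [1] provides, does not lift these limits.

*Proof.* **Step 1: the costs.** Let $d=N$, $\theta\in[-1,1]$ and $h\ge1$. Define the linear forms

$$z=\mathbf 1^\top x,\qquad y_k=x_k-(1-\theta)z/N,\qquad\text{so that}\quad\sum_ky_k=\theta z .$$

For each $j$, choose an agent $o(j)$ at distance at least $2$ from $j$. Take

$$f^j(x)=\tfrac12(z-1)^2+\tfrac h2y_j^2+\tfrac12\sum_{k\ne j,\,o(j)}y_k^2.$$

The form $z^2+\sum_ky_k^2$ lies between $\|x\|^2$ and $(N+1)\|x\|^2$. Also $y_{o(j)}^2\le N(z^2+\sum_{k\ne o(j)}y_k^2)$. Hence $I/(N+1)\le H^j\le(N+1)hI$, and the costs are admissible for $h\le\bar h:=\kappa/(N+1)^2$.

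The total cost is $\frac N2(z-1)^2+\frac12\sum_kW_ky_k^2$, where $W_k\ge h$ does not depend on $\theta$. Minimizing over $y$ and then over $z$ gives

$$z^\star=\frac{\varepsilon^2}{\varepsilon^2+\theta^2},\qquad\varepsilon^2=N\sum_kW_k^{-1}\le\frac{N^2}h.\tag{6}$$

**Step 2: the fast dynamics.** Let $R_jx$ list the quantities $z$, $\sqrt h\,y_j$, and $y_k$ for $k\ne j,o(j)$. The missing form is recovered from

$$y_{o(j)}=\theta z-\sum_{k\ne o(j)}y_k.$$

Thus every entry of $S_{ij}$ is an affine function of $\theta$ times $h^{1/2}$, $1$ or $h^{-1/2}$. Write $M=\sqrt h\,M_\infty(\theta)+O(1)$ as $h\to\infty$.

Entries of order $\sqrt h$ occur only for $i\ne j$, and only in the $y_i$-row of $S_{ij}$. For a primal term, $i$ and $j$ are neighbors, so $i\ne o(j)$. That row then has the single nonzero entry $\sqrt h$, in the $y_i$-column. For a dual term $S_{ji}^\top$, with $i,j$ arbitrary, such entries occur only in the $y_j$-column, and $\theta$ occurs only in the $z$-row.

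So all $z$-columns of $M_\infty$ vanish, and $\theta$ appears only in its $z$-rows. By block triangularity, the eigenvalues of $M_\infty$ do not depend on $\theta$.

**Step 3: the transfer function.** Put $Z(t)=\mathbf 1^\top x^1(t)$ and

$$G(s,h,\theta)=s\int_0^\infty e^{-st}Z(t)\,dt=z^\star+s\int_0^\infty e^{-st}\big(Z(t)-z^\star\big)\,dt.\tag{7}$$

For admissible $(h,\theta)$, the right side is analytic in $\operatorname{Re}s>-\rho$, by (3).

Both $H^j$ and $(H^j)^{-1}$ are polynomial in $\theta$ and $h^{\pm1}$. Hence $G$ is a ratio of elements of $\mathbb R[s,\theta,h^{\pm1}]$ with denominator $\det(sI-M)$. Let $p$ be its denominator in lowest terms. Since $p$ divides a monic polynomial in $s$, we may take it monic, of degree $\ell\le N^2(n+1)$.

Outside the zero set of a nonzero resultant in $(h,\theta)$, every root of $p$ is a pole of $G$. By continuity, all roots of $p$ satisfy $\operatorname{Re}s\le-\rho$ for all $(h,\theta)\in[1,\bar h]\times[-1,1]$.

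For complex $\theta$ and $h\ne0$, the roots of $p$ are eigenvalues of $M$. They are therefore bounded by $C_N(1+|\theta|)(|h|^{1/2}+|h|^{-1/2})$. Vieta's formulas and Cauchy's estimates show that $p$ has the form (4), with bounds depending only on $N$ and $n$. Moreover,

$$\lim_{h\to\infty}h^{-\ell/2}p(\sqrt h\,s,h,\theta)=\sum_{a\ge0}c_{a,2a}(\theta)s^{\ell-2a}.$$

The roots of this monic polynomial are eigenvalues of $M_\infty$. By Step 2, only finitely many such polynomials are possible. Continuity in $\theta$ then makes every $c_{a,2a}$ constant.

Lemma 4.1 thus applies, with $h_\nu=\bar h$, to any sequence of flows with fixed $n$, positive rates and $\kappa\to\infty$. We pass to a subsequence with constant $\ell$ and a limit $q$.

**Step 4: proof of (a).** This step is a potential-theoretic form of the gain-margin argument used in [11]. Suppose $\rho\sqrt\kappa\to\infty$ along the sequence. Replacing $\rho$ by $\min\{\rho,1\}$, we may assume $\rho\le1$.

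Since the leading coefficient of $q$ is a nonzero constant, there is $s_1\ge2$ such that $q\ne0$ for $|s-s_1|\le1$ and complex $|\theta|\le2$. The same holds for $p(s,\bar h,\theta)$ for all late members of the sequence. Fix one such member, and put $h=\bar h$, $\theta=\sin\phi$ and $\varepsilon=\sinh\gamma$. By (6) and the formula for the Poisson kernel,

$$z^\star=\tanh\gamma\sum_{m\in\mathbb Z}e^{-2\gamma|m|}e^{2\mathrm im\phi}.$$

For $m\ge1$, let $G_m(s)$ be the coefficient of $e^{2\mathrm im\phi}$ in $G/(s+2)$. There is $C_1$, independent of $m$, such that

- $|G_m|\le C_1$ on $\operatorname{Re}s\ge-\rho/2$, by (3) and (7);
- $|G_m|\le C_1e^{-2m}$ on $|s-s_1|\le1$, because there $G$ is bounded and analytic in the strip $|\operatorname{Im}\phi|\le1$.

On that half-plane with the disc removed, the function

$$\omega(s)=\frac1{\ln(2s_1+2)}\ln\Big|\frac{s+s_1+\rho}{s-s_1}\Big|$$

is bounded and harmonic. It vanishes on the boundary line and is at most $1$ on the circle. The maximum principle for subharmonic functions bounded above gives $\ln|G_m|+2m\omega\le\ln C_1$.

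Now $G_m(0)=\frac12\tanh(\gamma)e^{-2\gamma m}$. Taking $s=0$ and $m\to\infty$, we obtain

$$\frac{\ln(1+\rho/s_1)}{\ln(2s_1+2)}\le\gamma\le\frac{N(N+1)}{\sqrt\kappa}.$$

Since $s_1$ is the same for all late members, this contradicts $\rho\sqrt\kappa\to\infty$.

**Step 5: proof of (b).** Now $p$ does not depend on $\kappa$. At $s=0$, $G$ equals the function (6), which has a pole at $\theta=\mathrm i\varepsilon$. Hence $p(0,\bar h,\mathrm i\varepsilon)=0$. Since $\varepsilon\to0$, we get $q(0,0)=0$.

The polynomial $q(\cdot,0)$ is nonzero, so its zero at the origin has some finite order $j\ge1$. Write $p(s,h,0)=\sum_k\pi_k(h)s^k$. The rational function $\pi_{j-1}/\pi_j$ tends to $0$ along the sequence $\bar h\to\infty$, so it is $O(1/h)$.

By the Gauss–Lucas theorem, the roots $s_k$ of $\partial_s^{j-1}p(s,\bar h,0)$ satisfy $\operatorname{Re}s_k\le-\rho$. Therefore

$$j\,|\pi_j/\pi_{j-1}|=\Big|\sum_k1/s_k\Big|\le\ell/\rho,$$

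which gives $\rho=O(1/\bar h)=O(1/\kappa)$. $\Box$

## 5 Distributed Algorithms with Optimal Rates

We write each flow with total gain at most $N+1$. The stated rates are those obtained after dividing all gains by $N+1$. States start at zero unless specified. Solutions exist and are unique, because the equations are Lipschitz once $g^i(x^i)$ replaces $x^i$ wherever $H^i(x^i)^{-1}$ appears.

For $r=1$, we use the Hessian of a center $c$ as a preconditioner, as in [12], with a Bregman Lyapunov function of the type used in [13]:

$$\dot x^c=-H^c(x^c)^{-1}\sum_{j=1}^Ng^j(x^j),\qquad\dot x^i=x^c-x^i\quad(i\ne c).\tag{8}$$

**Theorem 5.1** (Graphs of radius one). *If $r=1$, flow (8) has rate $1/(2(N+1))$ for every $\kappa$.*

*Proof.* Let $V=D_c(x^\star,x^c)+\sum_{i\ne c}D_i(x^i,x^\star)$ and $\tilde g^j=g^j(x^j)-g^j(x^\star)$. Since $\sum_jg^j(x^\star)=0$,

$$\dot V=-(x^c-x^\star)^\top\sum_j\tilde g^j+\sum_{i\ne c}(x^c-x^i)^\top\tilde g^i=-\sum_j(x^j-x^\star)^\top\tilde g^j .$$

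Each summand on the right equals $D_j(x^j,x^\star)+D_j(x^\star,x^j)$, so $\dot V\le-V$. The bounds on $D_j$ and $\|x^\star\|\le\max_j\|g^j(0)\|/\underline m$ give (3). $\Box$

On a general graph, we combine the zero-gradient-sum idea [3] with momentum on the dual problem, as in [7]. Root a spanning tree, and let $i'$ denote the parent of $i$. Let $B$ be its incidence matrix, acting blockwise, so that $(B^\top x)^i=x^i-x^{i'}$. Put $\sigma=\min\{1,\lambda_{\min}(B^\top B)\}>0$. The flow is

$$\begin{aligned}\dot x^i&=-H^i(x^i)^{-1}\big(v^i+(Bq)^i\big),\\ \dot v^i&=-v^i,\qquad v^i(0)=g^i(0),\\ \dot q^i&=-\gamma q^i+H^i(0)(x^i-x^{i'})\qquad(i\text{ not the root}).\end{aligned}\tag{9}$$

**Theorem 5.2** (Constant gains on any graph). *For $0<\gamma\le1$, flow (9) has rate*

$$\frac1{4(N+1)}\min\Big\{\gamma,\frac\sigma{\kappa\gamma}\Big\}.$$

*This has order $\kappa^{-1}$ for $\gamma=1$, and order $\kappa^{-1/2}$ for $\gamma=\kappa^{-1/2}$.*

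*Proof.* With $u=\int_0^tq$, we have $g^i(x^i)=v^i-(Bu)^i$. Define

$$\Phi(u)=\sum_if^{i*}\big(-(Bu)^i\big),\qquad\hat x^i=\nabla f^{i*}\big(-(Bu)^i\big).$$

Then $\nabla\Phi=-B^\top\hat x$ and $\|x^i-\hat x^i\|\le e^{-t}\|g^i(0)\|/\underline m$.

Let $W$ be block diagonal with the blocks $H^i(0)$ of the non-root agents, and write $|a|^2=a^\top W^{-1}a$. Since $\nabla^2\Phi\ge(\sigma/\kappa)W^{-1}$, the function $\Phi$ has a unique minimizer $u^\star$. There the $\hat x^i$ agree and their gradients sum to zero, so $\hat x^i=x^\star$. The flow reads

$$\ddot u+\gamma\dot u=-W\nabla\Phi(u)+\chi,\qquad\chi=WB^\top(x-\hat x).$$

Put $\tilde u=u-u^\star$, $\tilde\Phi=\Phi(u)-\Phi(u^\star)$ and

$$E=\tilde\Phi+\tfrac14|\dot u|^2+\tfrac14|\dot u+\gamma\tilde u|^2\ \le\ \tilde\Phi+\tfrac34|\dot u|^2+\tfrac{\gamma^2}2|\tilde u|^2 .$$

Using $\tilde u^\top\nabla\Phi\ge\tilde\Phi+\frac\sigma{2\kappa}|\tilde u|^2$, we find

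$$\dot E=-\tfrac\gamma2|\dot u|^2-\tfrac\gamma2\tilde u^\top\nabla\Phi+(\dot u+\tfrac\gamma2\tilde u)^\top W^{-1}\chi\le-2\rho_0E+\sqrt{2E}\,|\chi|,$$

where $\rho_0=\frac14\min\{\gamma,\sigma/(\kappa\gamma)\}\le\frac14$. Both $\sqrt{E(0)}$ and $e^t|\chi|$ are bounded by multiples of $\max_j\|g^j(0)\|$ that do not depend on $d$. So $\sqrt E$ and $\|x^i-x^\star\|$ decay as $e^{-\rho_0t}$, with constants as in (3). $\Box$

Time-varying gains let us run (8) over temporary multi-hop links. The device resembles the Lie-bracket construction of [14], and the resulting recursion is a perturbed form of the primal–dual gradient method of [15]. Let $c$ be a center, and set

$$\delta=\frac1{2\sqrt{N\kappa}},\quad\tau=\delta^{1/r},\quad\vartheta=\frac1{1+\delta},\quad\alpha=\frac{\ln(1+\delta)}\tau,\quad J=\Big\lceil\frac{\ln(384N\kappa)}\tau\Big\rceil .$$

Time is divided into slots of length $\tau$. To carry a constant signal $\psi_0$ along a path of $l\le r$ edges, give the interior agents relay states $\psi_1,\dots,\psi_{l-1}$ of the same kind as $\psi_0$, initially zero.

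- Running $\dot\psi_k=\psi_{k-1}$ for one slot each, in increasing order of $k$, gives $\psi_k=\tau^k\psi_0$.
- The last agent then applies $\alpha\psi_0$ for one slot, using the gain $\alpha/\tau^{l-1}\le\delta/\tau^r=1$.
- Running $\dot\psi_k=-\psi_{k-1}$ in decreasing order of $k$ returns the relays to zero.

With separate relays, all paths to or from $c$ operate in parallel within $2r-1$ slots.

The center keeps $J$ extra primal states, called registers. At the start of cycle $k\ge0$, let $z_k=x^c$, let $x_k$ be the common estimate of the other agents, and let $w_k$ be the content of register $k\bmod J$. A cycle has three stages, and states not mentioned stay fixed.

1. Through the relays, each $i\ne c$ runs $\dot x^i=\alpha(z_k+\vartheta w_k-x^i)$ for one slot.
2. All registers run $\dot w=-w$ for one slot.
3. Through the relays, the center runs $\dot x^c=-\alpha H^c(x^c)^{-1}\sum_jg^j(x^j)$ for one slot. Register $(k+1)\bmod J$ has the same right side.

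A cycle lasts $(4r-1)\tau$. The number of states is $O(N+\kappa^{1/(2r)}\ln\kappa)$ for a fixed graph, and does not depend on $d$.

**Theorem 5.3** (Periodic gains on any graph). *This flow has rate*

$$\frac{\delta^{1-1/r}}{40r(N+1)},$$

*which has order $\kappa^{-(r-1)/(2r)}$.*

*Proof.* Put $F=\sum_{i\ne c}f^i$, $L=N\bar m$ and $\mu=\underline m$, so that $\delta^2=\mu/(4L)$. Write $G_k=\nabla F(x_k)$, $y_k=g^c(z_k)$, $\Delta_k=z_k-z_{k-1}$ and $\epsilon=e^{-J\tau}$, with $\Delta_0=0$ and $w_k=0$ for $k\le0$. Integrating the three stages gives

$$\begin{aligned}x_{k+1}-x_k&=\delta(z_k+\vartheta w_k-x_{k+1}),\\ y_{k+1}-y_k&=-\delta(y_{k+1}+G_{k+1}),\\ w_k&=\Delta_k+\epsilon w_{k-J}.\end{aligned}\tag{10}$$

This recursion is unchanged by a translation and by moving a linear term from $F$ to $f^c$. So we may assume that $x^\star=0$ and that $F$, $f^c$ and their gradients vanish there.

Let $V_k=F(x_k)+f^{c*}(y_k)$, which is at least $\frac\mu2(\|x_k\|^2+\|z_k\|^2)$. Smoothness of $F$ and strong convexity of $f^c$ give

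$$\begin{aligned}F(x_{k+1})-F(x_k)&\le G_{k+1}^\top(x_{k+1}-x_k)-\tfrac1{2L}\|G_{k+1}-G_k\|^2,\\ f^{c*}(y_{k+1})-f^{c*}(y_k)&\le z_{k+1}^\top(y_{k+1}-y_k)-\tfrac\mu2\|\Delta_{k+1}\|^2 .\end{aligned}\tag{11}$$

Define $E_k=V_k+\vartheta\big(\delta G_k^\top\Delta_k+\frac\mu2\|\Delta_k\|^2\big)$. Since $\|G_k\|^2\le2LF(x_k)$, Young's inequality gives $\delta|G_k^\top\Delta_k|\le\frac12F(x_k)+\frac\mu4\|\Delta_k\|^2$. Hence

$$E_k\ge\tfrac12V_k+\tfrac\mu6\|\Delta_k\|^2,\qquad\|G_k\|^2\le4LE_k.\tag{12}$$

Add the inequalities (11), insert (10), and use $G_k^\top x_k+z_k^\top y_k\ge V_k$ at index $k+1$. This yields

$$(1+\delta)E_{k+1}\le V_k+\delta\vartheta G_{k+1}^\top w_k-\tfrac1{2L}\|G_{k+1}-G_k\|^2\le E_k+\delta\epsilon\|G_{k+1}\|\|w_{k-J}\|.$$

The last step uses $\delta\vartheta(G_{k+1}-G_k)^\top\Delta_k\le\frac1{2L}\|G_{k+1}-G_k\|^2+\frac{\vartheta\mu}2\|\Delta_k\|^2$. By (12),

$$(1+\delta/2)E_{k+1}\le E_k+2\delta L\epsilon^2\|w_{k-J}\|^2.\tag{13}$$

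Let $\beta=(1+\delta/4)^{-1}$. Since $\tau\ge\delta$, we have $\epsilon^2\beta^{-J}\le e^{-J\tau}\le\mu/(384L)$. We show by induction that

$$E_k\le E_0\beta^k,\qquad\|w_k\|^2\le24E_0\beta^k/\mu .$$

Both hold at $k=0$. If they hold up to $k$, then (13) gives $(1+\delta/2)E_{k+1}\le(1+\delta/8)E_0\beta^k$, which implies the first bound at $k+1$. The second follows from (10) and (12), because $\epsilon\beta^{-J/2}\le\frac12$.

So the errors at the start of cycle $k$ decay as $\beta^{k/2}\le e^{-\delta k/10}$. Within a cycle, each $x^i$ with $i\ne c$ moves along the segment from $x_k$ to $x_{k+1}$, and $g^c(x^c)$ moves along the segment from $y_k$ to $y_{k+1}$. A cycle is shorter than $4r\tau$, so (3) follows. $\Box$

Theorems 4.1, 4.2 and 5.1–5.3 together prove Theorem 3.1.

## 6 Example

The five-agent graph used in [1] consists of the path $2$–$3$–$5$–$4$ and an agent $1$ adjacent to all the others. It has radius one, so (8) has a rate independent of $\kappa$.

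The distributed algorithm of [1] does not have this property. In its notation, take $f^i(x)=\frac12x^\top\operatorname{diag}(1,\kappa)x$, $\sum_ix^i(0)=0$ and $v^i(0)=-g^i(x^i(0))$, which is an admissible initialization there. Its tracking variables $z^i$ then stay at zero. The second coordinates of the estimates obey $\dot x=-\mathbf Lx/\kappa$, where $\mathbf L$ is the graph Laplacian. They therefore decay at a rate of at most $5/\kappa$.

Now delete the edge between agents $1$ and $2$. The graph stays connected and its radius becomes $2$. By Theorem 3.1, losing this one link lowers the best rate from order $1$ to order $\kappa^{-1}$ for untuned constant gains, $\kappa^{-1/2}$ for tuned constant gains, and $\kappa^{-1/4}$ for time-varying gains.

## 7 Conclusion

We found the optimal dependence on the condition number for invariant distributed flows that have bounded gains and exchange only vectors. The NR rate is available exactly on graphs with an agent adjacent to all others. On every other graph, constant gains give the first-order rates, and time-varying gains improve on the tuned rate by the factor $\kappa^{1/(2r)}$. Discontinuous couplings lie outside our model, apart from the exact averaging allowed in Theorem 4.2. The sharp dependence of the constants on the graph, and the optimal exponents on directed graphs, remain open.
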